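\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\JJ}{\mathcal{J}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Diagonal Dominance or Universality: Positive Definite Gains in Sliding Mode Attitude Control of Coupled Rigid Spacecraft}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A componentwise sliding mode attitude law is studied for $N\geq1$ identical rigid spacecraft, with a symmetric positive definite switching gain and with solutions in the sense of Filippov. First, unwinding is reduced to reaching. If every solution reaches the switching surface, then a maneuver from rest exceeds the short rotation by at most a constant times the squared slope of the surface. Otherwise, endless rotation can start from rest arbitrarily close to the target. Then, a dichotomy is proved. All gains reach the surface if and only if the inertia matrix is diagonally dominant. For every other rational inertia matrix, and every $N$ above a large absolute constant, the dependence on the gain is universal: the sets of successful gains on segments with rational endpoints are exactly the effectively open sets. In that case there is, for instance, a segment on which the law succeeds at every computable point but fails on more than $99\%$ of its length. A closed-form example shows a single spacecraft spinning up without bound under a positive definite gain.
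\end{abstract}

\section{Introduction}

An attitude controller should bring a spacecraft to its target in spite of disturbances, and without needless rotation. The second requirement is delicate because each attitude has two quaternions. A law that ignores one of them may take the long way round, which is known as unwinding~\cite{bhat}. Hybrid feedback is one established remedy~\cite{mayhew}.

Sliding mode control (SMC) meets the first requirement by driving a switching function $\bs s$ to zero with relays~\cite{utkin77}. With one relay per component, the reaching phase has the form $\dot{\bs s}=-K\sgn(\bs s)$. The stability of this system is a classical question~\cite{utkin92,filippov}. The usual answers are sufficient conditions, such as a positive definite symmetric part, diagonal dominance of $K$, or a hierarchy of controls. Conditions based on diagonal Lyapunov functions were given in~\cite{hsu}, and recent designs use linear matrix inequalities (LMIs)~\cite{coutinho,reachtime}. These conditions give inner estimates of the set of successful gains, and leave the shape of that set open.

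Dong, Wu and Zhang~\cite{dong} addressed both requirements with a hyperbolic sine switching surface that contains the two equilibria. They stressed that unwinding must be excluded during the reaching phase as well as on the surface. Their analysis of that phase uses the inequality
\begin{equation}
\bs s^\T J^{-1}\sgn(\bs s)\geq\lambda_{\min}(J^{-1})\|\bs s\| \label{false}
\end{equation}
for the inertia matrix $J$. This inequality fails for some rigid bodies, as Section~\ref{sec:example} shows. For the scalar gain of~\cite{dong}, reaching can be proved without it. However, the failure raises a basic question: when is positive definiteness enough for a relay law, and what can happen when it is not?

This paper answers that question for the switching function of~\cite{dong} with a symmetric positive definite gain matrix, which may couple $N$ identical spacecraft. There are three contributions. First, reaching is shown to be equivalent to freedom from unwinding, up to an excess that is quadratic in the slope of the surface (Theorem~\ref{th:unwind}). Second, all gains are reaching exactly when $J$ is diagonally dominant (Theorem~\ref{th:dom}). Third, and mainly, for every other rational $J$ and all sufficiently large $N$, we determine all the sets that occur as the set of reaching gains on a rational segment. They are the effectively open sets, that is, the unions of intervals that a program can list (Theorem~\ref{th:main}). On the way, the same universality is proved for the amplitude of a single relay in a system with $K+K^\T\succeq0$ (Theorem~\ref{th:one}).

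The closest earlier results on the negative side are undecidability theorems. They concern saturated linear maps~\cite{blondel}, Skorokhod problems with a given initial state~\cite{gamarnik}, linear predictive control~\cite{lofberg} and polynomial vector fields~\cite{korda,shevchenko}. Theorem~\ref{th:main} gives an exact description of the possible stability sets, for a prescribed plant and within the positive definite gains. Undecidability is only one of its consequences. Several known ideas enter the proofs. Diagonally dominant matrices are standard multipliers for repeated nonlinearities~\cite{damato}. Stacks are coded by real numbers as in~\cite{moore,blondel}, a cyclic clock is used as in~\cite{gamarnik}, and arbitrary initial states are handled by a version of Hooper's recursive restart~\cite{hooper}. Auxiliary variables are eliminated by the equivalent control method~\cite{utkin92}.

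Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:example} gives two examples, and Section~\ref{sec:end} concludes.

Vectors are written in bold, $\one$ is the all-ones vector, and $\bs e_i$ is a coordinate vector. The Euclidean norm is $\|\cdot\|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The symbol $\otimes$ denotes the Kronecker product, and SPD means symmetric positive definite. A matrix $W$ is \emph{diagonally dominant} if $W_{ii}\geq\sum_{j\neq i}|W_{ij}|$ for all $i$. The set $\Sgn(\bs s)$ consists of all $\bs f$ with entries in $[-1,1]$ such that $f_i=\sgn(s_i)$ whenever $s_i\neq0$.

\section{Attitude Maneuver Control Problem Formulation for Coupled Rigid Spacecraft}\label{sec:problem}

\subsection{Attitude Error Kinematics and Dynamics}

Consider $N\geq1$ spacecraft with the same SPD inertia matrix $J\in\R^{3\times3}$ and with constant desired attitudes. The unit error quaternion $\bs q_i=[q_{i0}\ \bs q_{i\mathrm v}^\T]^\T$ and the angular velocity $\bs\omega_i$ of the $i$th spacecraft satisfy
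\begin{equation}
\dot{\bs q}_i=\frac12\begin{bmatrix}-\bs q_{i\mathrm v}^\T\\ q_{i0}I_3+\bs q_{i\mathrm v}^\times\end{bmatrix}\bs\omega_i,\qquad
J\dot{\bs\omega}_i=-\bs\omega_i^\times J\bs\omega_i+\bs u_i+\bs d_i, \label{plant}
\end{equation}
where $\bs u_i$ is the control torque, $\bs d_i$ is a measurable disturbance, and $\bs x^\times$ is the cross product matrix. Omitting the index $i$ means stacking the $N$ vectors. Let $\JJ=\diag(J,\dots,J)$.

\subsection{Switching Function and Control Law}

Following~\cite{dong}, choose a slope $\lambda>0$ and set
\begin{equation}
\bs s_i=\bs\omega_i+\lambda\bs\sigma_i,\qquad \bs\sigma_i=\sinh(q_{i0})\bs q_{i\mathrm v},\qquad
\bs u_{\mathrm{eq},i}=\bs\omega_i^\times J\bs\omega_i-\lambda J\dot{\bs\sigma}_i .
\end{equation}
The control law is
\begin{equation}
\bs u=\bs u_{\mathrm{eq}}-\Gamma\bs f,\qquad \bs f\in\Sgn(\bs s), \label{law}
\end{equation}
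where the \emph{gain} $\Gamma\in\R^{3N\times3N}$ is a constant SPD matrix. Then $\JJ\dot{\bs s}=-\Gamma\bs f+\bs d$. This is the relay system
\begin{equation}
\dot{\bs s}=-K\bs f+\bs\delta,\qquad \bs f\in\Sgn(\bs s), \label{relay}
\end{equation}
with $K=\JJ^{-1}\Gamma$ and $\bs\delta=\JJ^{-1}\bs d$. A solution is a locally absolutely continuous function on $[0,\infty)$ that satisfies~\eqref{relay} almost everywhere (a.e.) for some measurable $\bs f$. These are the Filippov solutions. Unless a disturbance is mentioned, $\bs\delta=0$.

\begin{definition}
A square matrix $K$ is \emph{reaching} if every solution of~\eqref{relay} is zero from some time on. A gain $\Gamma$ is reaching if $\JJ^{-1}\Gamma$ is.
\end{definition}

\subsection{Unwinding Phenomenon}

The shortest rotation that takes spacecraft $i$ to its target has the angle $\theta_i=2\arccos|q_{i0}|\in[0,\pi]$. The rotation actually performed is
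\begin{equation*}
\ell_i=\int_0^\infty\|\bs\omega_i\|\,\mathrm dt .
\end{equation*}
Since $|\dot\theta_i|\leq\|\bs\omega_i\|$, a convergent maneuver has $\ell_i\geq\theta_i(0)$. We measure unwinding by the excess of $\ell_i$ over $\theta_i(0)$.

\subsection{Objective}

The aim is to find the inertia matrices for which all gains are reaching and, for the other inertia matrices, to describe the sets
\begin{equation*}
\mathcal R(\Gamma_0,\Gamma_1)=\{\alpha\in[0,1]:\ (1-\alpha)\Gamma_0+\alpha\Gamma_1\text{ is reaching}\}.
\end{equation*}
The description uses a standard notion of computable analysis~\cite{weihrauch}.

\begin{definition}
A subset of a compact interval is \emph{effectively open} if it is the intersection of that interval with a union of open intervals whose rational endpoints are listed by an algorithm. The list may be empty, finite or infinite.
\end{definition}

\section{Gain Analysis}\label{sec:main}

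Section~\ref{sec:unwind} relates reaching to unwinding, and Section~\ref{sec:dom} treats diagonal dominance. Section~\ref{sec:one} builds a universal relay system, which Section~\ref{sec:spd} realizes with the prescribed inertia and SPD gains.

Three facts are used throughout.
\begin{itemize}
\item[(F1)] If $\bs s(t)$ solves~\eqref{relay} and $r>0$, then so does $r\bs s(t/r)$, with the same disturbance bound.
\item[(F2)] Consider solutions with bounded initial values, with disturbances and with errors in the argument of $\Sgn$ that tend uniformly to zero. A subsequence converges locally uniformly to an undisturbed solution~\cite[\S7]{filippov}.
\item[(F3)] An absolutely continuous scalar function has zero derivative a.e.\ on its zero set. Hence $\frac{\mathrm d}{\mathrm dt}|s_i|=f_i\dot s_i$ a.e.
\end{itemize}

We begin with three lemmas. The first collects homogeneity arguments of a familiar kind~\cite{filippov,levant}.

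\begin{lemma}\label{le:basic}
(i) If $K$ is reaching, there are $T,\bar\delta>0$ such that every solution with $\|\bs\delta\|\leq\bar\delta$ vanishes for $t\geq T\|\bs s(0)\|$.

(ii) If $K$ is not reaching, then some undisturbed solution does not tend to zero, and for every $\bar\delta>0$ some solution with $\|\bs\delta\|\leq\bar\delta$ is unbounded.

(iii) Suppose that a norm $V$ is nonincreasing along all solutions. Then $K$ is reaching if and only if no solution keeps $V$ at a positive constant.
\end{lemma}

\begin{proof}
Consider two properties: (a) some solution has $\inf_t\|\bs s(t)\|>0$; (b) some solution leaves the origin and returns to it.

Either property implies that $K$ is not reaching and gives the conclusions of (ii). In case (b), concatenate copies of the loop scaled by $1,2,3,\dots$. In case (a), if $\bs s$ is bounded, then $(1+\varepsilon t)\,\bs s(\varepsilon^{-1}\ln(1+\varepsilon t))$ is an unbounded solution with a disturbance of norm at most $\varepsilon\sup\|\bs s\|$.

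Suppose that neither property holds. By (F2), there is $T_1$ such that every solution with $\|\bs s(0)\|=1$ has norm $1/2$ at some time in $[0,T_1]$. By (F1), every solution hits zero by the time $2T_1\|\bs s(0)\|$. It stays there because (b) fails. Thus $K$ is reaching. Put $T_2=2T_1$. By (F2), for sufficiently small $\bar\delta$ and $\|\bs\delta\|\leq\bar\delta$,
\begin{equation}
\|\bs s(0)\|\leq1\ \Longrightarrow\ \|\bs s(T_2)\|<1/2 . \label{half}
\end{equation}
Applying~\eqref{half} at the scales $r,r/2,r/4,\dots$ gives $\bs s(2rT_2)=0$ for every positive $r\geq\|\bs s(0)\|$. This proves (i) and (ii).

In (iii), property (b) is impossible. If (a) holds, then $V$ has a positive limit along a solution, and a limit of time shifts of this solution keeps $V$ constant. The converse is clear.
\end{proof}

\begin{lemma}\label{le:open}
For rational matrices $K_0,K_1$, the set of $\alpha\in[0,1]$ for which $K(\alpha)=K_0+\alpha K_1$ is reaching is effectively open.
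\end{lemma}

\begin{proof}
Let $L$ be a rational upper bound for $\|K(\alpha)\|_\infty$ on $[0,1]$. For positive integers $T,n$, put $h=T/n$. Let $F_{T,n}$ be the set of $\alpha\in[0,1]$ for which there are vectors $\bs s_k,\bs f_k$ with
\begin{equation*}
\|\bs s_0\|\leq1,\quad\|\bs s_n\|\geq\tfrac12,\quad \|\bs f_k\|_\infty\leq1,\quad \bs s_{k+1}=\bs s_k-hK(\alpha)\bs f_k\quad(0\leq k<n),
\end{equation*}
and $f_{k,i}=\sgn(s_{k,i})$ whenever $|s_{k,i}|>hL$. This set is compact. Whether it meets a given rational interval is decidable by quantifier elimination~\cite{tarski}.

If $K(\alpha)$ is not reaching, then~\eqref{half} fails for some undisturbed solution, whatever $T_2$ is. Sampling that solution and averaging $\bs f$ over each step gives $\alpha\in F_{T,n}$ for all $T,n$. Conversely, let $\alpha$ belong to all $F_{T,n}$. Interpolate linearly and let $n\to\infty$. By (F2), for every $T$ there is a solution with $\|\bs s(0)\|\leq1$ and $\|\bs s(T)\|\geq1/2$. Then $K(\alpha)$ is not reaching, by Lemma~\ref{le:basic}(i). It therefore suffices to list the rational open intervals that miss some $F_{T,n}$.
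\end{proof}

\begin{lemma}[Sourour \cite{sourour}]\label{le:sourour}
Let $K$ be an invertible $m\times m$ matrix over a field that is not a multiple of the identity. Given $2m$ elements of the field with product $\det K$, there is a factorization $K=A_1A_2$ over the field in which $A_1$ has the first $m$ elements as eigenvalues and $A_2$ has the other $m$.
\end{lemma}

\subsection{Reaching and Unwinding}\label{sec:unwind}

\begin{theorem}\label{th:unwind}
Consider the spacecraft~\eqref{plant} under the law~\eqref{law}.

(i) If $\Gamma$ is reaching, there are $c,\bar d>0$, independent of $\lambda$, such that every motion from rest with $\|\bs d\|\leq\bar d$ satisfies
\begin{equation*}
\ell_i\leq\theta_i(0)+c\lambda^2,\qquad i=1,\dots,N.
\end{equation*}
If $\theta_i(0)<\pi-c\lambda^2$, then $\bs q_i$ converges to the equilibrium that was initially nearer.

(ii) If $\Gamma$ is not reaching, then for every $\lambda>0$ there are undisturbed motions, starting from rest arbitrarily close to the target, with $\sum_i\ell_i=\infty$. Arbitrarily small disturbances can also make $\bs\omega$ unbounded from rest arbitrarily close to the target.
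\end{theorem}

\begin{proof}
(i) The constants in the following estimates depend only on $J$ and $\Gamma$. At rest, $\|\bs s(0)\|=O(\lambda)$. By Lemma~\ref{le:basic}(i), $\bs s$ vanishes from a time $t_{\mathrm r}=O(\lambda)$ on. Since $\dot{\bs s}$ is bounded, $\bs s$ and $\bs\omega=\bs s-\lambda\bs\sigma$ are $O(\lambda)$. Thus, for a suitable $c$, each spacecraft turns by at most $c\lambda^2/2$ before $t_{\mathrm r}$, and $\theta_i\leq\theta_i(0)+c\lambda^2/2$ on $[0,t_{\mathrm r}]$. Afterwards, $\bs\omega_i=-\lambda\sinh(q_{i0})\bs q_{i\mathrm v}$, so that
\begin{equation*}
\dot q_{i0}=\tfrac\lambda2\sinh(q_{i0})(1-q_{i0}^2),\qquad\dot\theta_i=-\|\bs\omega_i\| .
\end{equation*}
The remaining rotation is at most $\theta_i(t_{\mathrm r})$, which gives the bound. If $\theta_i(0)<\pi-c\lambda^2$, then $q_{i0}$ never vanishes and tends to $\sgn(q_{i0}(0))$.

(ii) Take a solution from Lemma~\ref{le:basic}(ii), and make $\bs s(0)$ small by (F1). Choose $\bs q_i(0)$ near the target with $\lambda\bs\sigma_i(0)=\bs s_i(0)$. Integrating the kinematics with $\bs\omega=\bs s-\lambda\bs\sigma$ gives a closed-loop motion from rest. If $\bs s$ is unbounded, so is $\bs\omega$.

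Now let $\bs s$ be undisturbed and not tend to zero, and suppose that all $\ell_i$ are finite. Then $\bs q$ converges. Hence $\bs\omega$ is uniformly continuous and integrable, and tends to zero. Thus $\bs s$ has a nonzero limit. It follows that $K\int_t^{t+1}\bs f\to0$, while one component of this integral is eventually $\pm1$. This is impossible because $K$ is invertible.
\end{proof}

\subsection{Diagonal Dominance}\label{sec:dom}

\begin{theorem}\label{th:dom}
Let $N\geq1$.

(i) If $J$ or $\Gamma$ is diagonally dominant, then $\Gamma$ is reaching.

(ii) If $J$ is not diagonally dominant, there is a nonempty open set of SPD gains for which every solution starting in a certain open orthant diverges.

In particular, all SPD gains are reaching if and only if $J$ is diagonally dominant.
\end{theorem}

\begin{proof}
(i) Let $W\in\{\JJ,\Gamma\}$ be diagonally dominant. In both cases, $\JJ\Gamma^{-1}W$ and $W\JJ^{-1}\Gamma$ are SPD. For $V^2=\bs s^\T\JJ\Gamma^{-1}W\bs s$, we have
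\begin{equation*}
\frac{\mathrm d}{\mathrm dt}V^2=-2\sum_is_i(W\bs f)_i,\qquad
s_i(W\bs f)_i\geq|s_i|\Big(W_{ii}-\sum_{j\neq i}|W_{ij}|\Big)\geq0 .
\end{equation*}
Suppose that $V$ is constant. Then $(W\bs f)_i=0$ a.e.\ where $s_i\neq0$, while $\dot s_i=0$ a.e.\ where $s_i=0$. Therefore
\begin{equation*}
0=(W\bs f)^\T\dot{\bs s}=-\bs f^\T W\JJ^{-1}\Gamma\bs f\quad\text{a.e.}
\end{equation*}
Thus $\bs f=0$ and $\bs s=0$, and Lemma~\ref{le:basic}(iii) applies.

(ii) If row $i$ of $\JJ$ is not dominant, there is $\bs f\in\{\pm1\}^{3N}$ with $f_i=1$ and $(\JJ\bs f)_i<0$. For small $\varepsilon>0$, the vector $\bs v=\bs e_i+\varepsilon\bs f$ has the sign pattern $\bs f$, and $\bs g=-\JJ\bs v$ satisfies $\bs g^\T\bs f>0$. The matrix
\begin{equation*}
\Gamma=\frac{\bs g\bs g^\T}{\bs g^\T\bs f}+I-\frac{\bs f\bs f^\T}{\|\bs f\|^2}
\end{equation*}
is SPD, and $\Gamma\bs f=\bs g$. In the orthant with sign pattern $\bs f$, we get $\dot{\bs s}=\bs v$, so every component moves away from zero. This persists under small changes of $\Gamma$.
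\end{proof}

\subsection{Universality of One Relay Amplitude}\label{sec:one}

Let $\Delta_\gamma=\diag(\gamma,1,\dots,1)$, with the size given by the context. In this subsection, an effectively open set is encoded first by a polyhedral relation, then by a constrained relay system, and finally by a system of the form~\eqref{relay}.

\begin{lemma}\label{le:chain}
For every effectively open $U\subset[1,2]$, there are an integer $n$ and finitely many rational polytopes $P_l\subset[1,2]\times[0,1]^n\times[0,1]^n$ with the following property. For $\gamma\in[1,2]$, there is an infinite sequence with
\begin{equation}
(\gamma,\bs\xi_{k-1},\bs\xi_k)\in\textstyle\bigcup_lP_l,\qquad k=1,2,\dots, \label{chain}
\end{equation}
if and only if $\gamma\notin U$.
\end{lemma}

\begin{proof}
A \emph{machine} consists of finitely many registers with values in $[0,1]$ and a finite directed graph. Each edge carries an invertible rational affine map of the registers and a guard, which is a finite set of nonstrict rational linear inequalities in the registers and $\gamma$. An edge can be taken if its guard holds and the new values lie in $[0,1]$. A run may start at any node with any values. If the node is stored in one more coordinate, each edge becomes a rational polytope, and the sequences~\eqref{chain} are the infinite runs. So we need a machine that has an infinite run exactly when $\gamma\notin U$.

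A register $X$ can serve as a stack over $\{0,\dots,A-1\}$. Pushing $l$ is the map $X\mapsto(X+2l)/(2A-1)$, and popping $l$ is its inverse. The top is $l$ if $2l\leq(2A-1)X\leq2l+1$. These conditions are mutually exclusive, and a machine that consults a stack with no top is blocked. The \emph{count} of a binary stack is the number of $1$'s that can be popped in succession. It may be infinite, as it is for $X=1$.

\emph{Step 1: a machine $\mathcal M$ with a start node.} Write $U=O\cap[1,2]$, where $O$ is the union of the listed intervals. The machine $\mathcal M$ first pushes $0$ on several binary stacks, and uses their counts as counters from then on. It can thus execute any algorithm~\cite{minsky}, regardless of the initial register values. It runs a nonterminating algorithm that lists all pairs $(I,I')$ of closed dyadic subintervals of $[0,1]$ with $3\conv(I\cup I')\subset O$. Such a list exists by compactness. For each pair, $\mathcal M$ moves a register $X$ into $I$ by the maps $X\mapsto X/2$ and $X\mapsto(X+1)/2$, and likewise moves a register $X'$ into $I'$. It then takes one of two parallel edges, guarded by $\gamma\leq3X$ and by $\gamma\geq3X'$.

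If both guards fail, then $\gamma\in O$. If $\gamma\in O$, then some listed pair has $3I$ strictly to the left and $3I'$ strictly to the right of $\gamma$. Hence, for runs from the start node with arbitrary register values:
\begin{itemize}
\item[(M1)] if $\gamma\notin U$, an infinite run exists;
\item[(M2)] if $\gamma\in U$, all runs have fewer than $n_\gamma$ steps, for some finite $n_\gamma$.
\end{itemize}

\emph{Step 2: removing the start node.} The machine $\mathcal M'$ has the registers of $\mathcal M$, two binary stacks $T_0,T_1$, a log stack and a return stack. Its node records a bit $i$, a node of $\mathcal M$, and a position in the following procedure $\mathsf{Run}(i)$.
\begin{enumerate}
\item Push $0$ on $T_{1-i}$, and set the recorded node of $\mathcal M$ to the start node.
\item While the top of $T_i$ is $1$: pop it; take one edge of $\mathcal M$ and push its name on the log; call $\mathsf{Run}(1-i)$; push $1$ on $T_{1-i}$.
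\item While the top of $T_{1-i}$ is $1$: pop it; call $\mathsf{Run}(1-i)$; pop an edge from the log and apply the inverse of its map; push $1$ on $T_i$.
\item Pop $0$ from $T_{1-i}$ and return.
\end{enumerate}
A call pushes the calling line and the recorded node on the return stack, and flips $i$. A return pops and restores these data, and flips $i$ again. The \emph{budget} of a call of $\mathsf{Run}(i)$ is the count of $T_i$ on entry.

A call with budget $k$ makes only calls with finite budgets less than $k$. By induction, a call with finite budget $k$ that is not blocked performs $k$ consecutive steps of $\mathcal M$ from the start node in line~2, undoes them in line~3, and returns with all registers restored. A call with infinite budget that is not blocked performs an infinite run of $\mathcal M$.

Let $\gamma\notin U$. By (M1) and the same induction, a call whose budget lies on top of a $0$ can be executed without blocking. Starting at line~1 with $T_i=1$ therefore gives an infinite run of $\mathcal M'$.

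Let $\gamma\in U$, and suppose that $\mathcal M'$ has an infinite run. By (M2), every call made during the run has budget less than $n_\gamma$. So it returns and restores all registers, and we regard it as a single step. The remaining steps belong to \emph{old} activations of the procedure, namely the initial one and those resumed from the initial contents of the return stack. In an old activation, the budgets of the calls in line~2 increase, and those in line~3 are finite and decrease. Both loops therefore end, and the activation returns. Thus infinitely many old activations return.

Let $h_k$ be the count of $T_i$ at the $k$th such return, where $i$ is the bit of the returning activation. The resumed activation has the bit $i'=1-i$, and sees the count $h_k$ on $T_{1-i'}$. If it resumes in line~2, then line~3 is later executed at least $h_k+1$ times, first with a budget of at least $h_k$. If it resumes in line~3, it pushes a $1$ on $T_{i'}$ and executes line~3 another $h_k$ times, first with the budget $h_k-1$ when $h_k\geq1$. In both cases,
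\begin{equation*}
h_k\leq n_\gamma,\qquad h_{k+1}\geq h_k+1 .
\end{equation*}
This cannot hold for all $k$.
\end{proof}

The next lemma is the central construction. It reproduces the nonconvex relation~\eqref{chain} with a lossless relay system under a convex constraint.

\begin{lemma}\label{le:lossless}
For every effectively open $U\subset[1,2]$, there are a rational polytope $Z=-Z\neq\{0\}$ and rational linear maps $S,B$ on its span, with $B$ injective and $(S\bs z)^\T B\bs z\equiv0$, such that the following holds. For $\gamma\in[1,2]$, the system
\begin{equation}
\dot{\bs x}=B\bs z,\qquad S\bs z\in\Delta_\gamma\Sgn(\bs x),\qquad\bs z\in Z \label{constrained}
\end{equation}
has a solution $\bs x\not\equiv0$ on $[0,\infty)$ if and only if $\gamma\notin U$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Take the polytopes $P_l$ of Lemma~\ref{le:chain}. For a large even $r$, label them by distinct vectors $\bs\beta^{(l)}\in\{\pm1\}^r$ whose entries sum to zero. Put
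\begin{equation*}
\mathcal C=\conv\textstyle\bigcup_l\big(P_l\times\{\bs\beta^{(l)}\}\big).
\end{equation*}
The signal $\bs z$ consists of a scalar $\psi$ and, for $j=0,1,2,3$, a scalar $\tau_j$, a vector $\bs\rho_j\in\R^n$, and vectors $\bs\mu_j,\bs\nu_j\in\R^r$ with $\one^\T\bs\mu_j=\one^\T\bs\nu_j=0$. The state $\bs x$ consists of scalars $a,b,c_j$ and vectors $\bs y_j^\pm\in\R^n$, $\bs g_j,\bs h_j\in\R^r$. Its first coordinate, whose relay has the amplitude $\gamma$, is $a$. All states and signals indexed by $j$ are extended to $j\in\mathbb Z$ by the rule that adding $4$ to $j$ changes the sign. The maps $S$ and $B$ are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Role & State & Relay output $S\bs z$ & Derivative $B\bs z$\\
\midrule
Reading $\gamma$ & $a$ & $\psi$ & $\tau_0+\tau_1-\tau_2-\tau_3$\\
 & $b$ & $\tau_0+\tau_1-\tau_2-\tau_3$ & $-\psi$\\
Clock & $c_j$ & $\tau_j+\tau_{j+1}$ & $\tau_j-\tau_{j+1}$\\
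Memory & $\bs y_j^\pm$ & $(\tau_j+\tau_{j+1})\one$ & $(\tau_j-\tau_{j+1})\one\pm\bs\rho_j$\\
Selecting $P_l$ & $\bs g_j$ & $(\tau_{j-1}-\tau_{j+1})\one+\bs\mu_j$ & $(\tau_{j-1}-2\tau_j+\tau_{j+1})\one+\bs\nu_j$\\
 & $\bs h_j$ & $(\tau_j-\tau_{j+2})\one+\bs\nu_j$ & $(\tau_j-2\tau_{j+1}+\tau_{j+2})\one-\bs\mu_j$\\
\bottomrule
\end{tabular}
\end{center}
For $k=0,1,2,3$, let $Z_k$ be the polytope defined by
\begin{gather*}
\tau_k=1,\quad\tau_{k+1}=\tau_{k+2}=\tau_{k+3}=0,\quad\bs\rho_{k+1}=\bs\rho_{k+2}=0,\\
(\psi,-\bs\rho_{k-1},\bs\rho_k,\bs\mu_k)\in\mathcal C,\qquad|\mu_{j,i}|+|\nu_{j,i}|\leq1\ \text{ for all }j,i .
\end{gather*}
Put $Z_{k+4}=-Z_k$ and $Z=\conv\bigcup_kZ_k$. On $Z$ we have
\begin{equation}
\textstyle\sum_{j=0}^3|\tau_j|\leq1,\qquad|\mu_{j,i}|+|\nu_{j,i}|\leq1 . \label{onZ}
\end{equation}
Moreover, a point of $Z$ with $\tau_k=1$ lies in $Z_k$, because $\tau_k\leq0$ on the other seven polytopes. For any $k\in\mathbb Z$, such a point satisfies
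\begin{equation}
(|\psi|,-\bs\rho_{k-1},\bs\rho_k,\bs\mu_k)\in\mathcal C. \label{inC}
\end{equation}

If $B\bs z=0$, then $\tau_0=\dots=\tau_4=-\tau_0$. So all $\tau_j$ vanish, and then $\bs z=0$. In $(S\bs z)^\T B\bs z$, the terms with $\psi,\bs\rho_j,\bs\mu_j,\bs\nu_j$ cancel or vanish, and what remains is
\begin{equation*}
\sum_{j=0}^3\Big[(1+2n)(\tau_j^2-\tau_{j+1}^2)+r(\tau_{j-1}-\tau_j)^2-r(\tau_{j+1}-\tau_{j+2})^2\Big]=0 .
\end{equation*}

\emph{Step 2: a nonzero solution has a running clock.} Let $\bs x\not\equiv0$ solve~\eqref{constrained}. We repeatedly use that a state vanishes when its relay output is smaller in modulus than the amplitude. By (F3), $E=\sum_{j=0}^3|c_j|$ has the derivative $\sum_{j=0}^3(\tau_j^2-\tau_{j+1}^2)=0$.

Suppose that $E=0$. Then all $\tau_j$ vanish a.e. This gives $\bs y_j^\pm=0$ and $b=0$, hence $\psi=0$ and $a=0$. On an interval where $g_{j,i}\neq0$, we have $|\mu_{j,i}|=1$. By~\eqref{onZ}, $\nu_{j,i}=0$ and thus $h_{j,i}=0$ there, which contradicts $\dot h_{j,i}=-\mu_{j,i}$. So $\bs g_j=0$, and similarly $\bs h_j=0$. This contradicts $\bs x\not\equiv0$.

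Hence $E>0$, and by scaling we may assume $E=1$. At each time, $c_j>0$ for some $j\in\mathbb Z$. Then $\tau_j+\tau_{j+1}=1$, and~\eqref{onZ} gives $\tau_j,\tau_{j+1}\geq0$ and $\tau_{j-1}=\tau_{j+2}=0$. If $0<\tau_j<1$, then $c_{j-1}=0$ while $\dot c_{j-1}=-\tau_j\neq0$. By (F3), this happens only on a null set. So at almost every time some $\tau_k$ equals $1$, and then
\begin{equation*}
c_{k+1}=c_{k+2}=0,\quad c_{k-1},c_k\geq0,\quad c_{k-1}+c_k=1,\quad\dot c_k=-\dot c_{k-1}=1 .
\end{equation*}
These eight segments form a simple closed polygon in $\R^4$. The Lipschitz curve $(c_0,\dots,c_3)$ stays on it and moves forward, one side per unit of time. After a shift of time, $\tau_k=1$ a.e.\ on $[k,k+1]$ for all large $k$. We call this interval \emph{slot} $k$.

\emph{Step 3: a running clock yields a sequence~\eqref{chain}.} In each slot, $a$ is strictly monotone, so $|\psi|=\gamma$ a.e. In slot $k$, every component of $\dot{\bs g}_k=-2\cdot\one+\bs\nu_k$ is at most $-1$. Hence every component of its relay output $\bs\mu_k$ agrees a.e.\ with a nonincreasing function with values $\pm1$. These components sum to zero, so none of them can jump. Thus $\bs\mu_k$ is a fixed vertex of the cube throughout the slot. By~\eqref{inC}, it is one of the labels $\bs\beta^{(l)}$, and
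\begin{equation}
(\gamma,-\bs\rho_{k-1},\bs\rho_k)\in P_l\quad\text{a.e.\ in slot }k \label{inP}
\end{equation}
with one and the same $l$.

The states $\bs y_k^\pm$ vanish in the slots $k-1$ and $k+2$, where their relay outputs are zero. Integrating $\dot{\bs y}_k^+-\dot{\bs y}_k^-=2\bs\rho_k$ between these slots gives
\begin{equation*}
\bs\xi_k:=\int_k^{k+1}\bs\rho_k\,\mathrm dt=-\int_{k+1}^{k+2}\bs\rho_k\,\mathrm dt .
\end{equation*}
Averaging~\eqref{inP} over the slot yields $(\gamma,\bs\xi_{k-1},\bs\xi_k)\in P_l$ for all large $k$. Therefore $\gamma\notin U$.

\emph{Step 4: a sequence~\eqref{chain} yields a solution.} Let $\gamma\notin U$, take a sequence~\eqref{chain}, and let $\bs\beta_k$ be the label of a polytope that contains its $k$th triple. In slot $k\geq3$, set
\begin{gather*}
\tau_k=1,\quad\bs\rho_k=\bs\xi_k,\quad\bs\rho_{k-1}=-\bs\xi_{k-1},\\
\bs\nu_{k+1}=\bs\beta_{k+1},\quad\bs\mu_k=\bs\beta_k,\quad\bs\nu_{k-1}=-\bs\beta_{k-1},\quad\bs\mu_{k-2}=-\bs\beta_{k-2}.
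\end{gather*}
Set the other signals with indices $k-2,\dots,k+1$ to zero. Let $\psi=\gamma$ if $k\bmod8\in\{0,1,2,3\}$, and $\psi=-\gamma$ otherwise. Then $\bs z\in Z_k$. The states with index $j$ interpolate the following values linearly.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$t$ & $j-1$ & $j$ & $j+1$ & $j+2$ & $j+3$\\
\midrule
$c_j$ & $0$ & $0$ & $1$ & $0$ & $0$\\
$\bs y_j^\pm$ & $0$ & $0$ & $\one\pm\bs\xi_j$ & $0$ & $0$\\
$\bs g_j$ & $0$ & $\one+\bs\beta_j$ & $-\one+\bs\beta_j$ & $0$ & $0$\\
$\bs h_j$ & $0$ & $0$ & $\one-\bs\beta_j$ & $-\one-\bs\beta_j$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
At time $j+3$ they are zero, and they continue under the index $j+4$. The pair $(a,b)$ has period $8$, and interpolates $(0,2\gamma),(2,0),(0,-2\gamma),(-2,0)$ at $t=0,2,4,6$. All derivatives agree with $B\bs z$. In the four slots shown, the relay outputs of $\bs g_j$ are $\one,\bs\beta_j,-\one,-\bs\beta_j$, and those of $\bs h_j$ are $\bs\beta_j,\one,-\bs\beta_j,-\one$. The outputs of $c_j$ and of each entry of $\bs y_j^\pm$ are $0,1,1,0$. These outputs, and those of $a$ and $b$, match the signs of the states. We have obtained a nonzero solution of~\eqref{constrained} on $[3,\infty)$.
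\end{proof}

The constraint $\bs z\in Z$ is now enforced by damping.

\begin{theorem}\label{th:one}
For every effectively open $U\subset[1,2]$, there is a rational matrix $K$ with $K+K^\T\succeq0$ such that, for $\gamma\in[1,2]$, the matrix $K\Delta_\gamma$ is reaching if and only if $\gamma\in U$. Moreover, $\det K>0$ and $K$ is not a multiple of the identity.
\end{theorem}

\begin{proof}
Take $Z,S,B$ from Lemma~\ref{le:lossless}. In a rational basis of the span of $Z$, write $Z=\{\bs z:\|F\bs z\|_\infty\leq1\}$ with $F$ rational and injective. Define
\begin{equation*}
G=\begin{bmatrix}S\\F\end{bmatrix},\quad H=\begin{bmatrix}B\\0\end{bmatrix},\quad G^+=(G^\T G)^{-1}G^\T,\quad\Pi=GG^+,\quad X=HG^+,
\end{equation*}
and
\begin{equation*}
A=\Pi X+(I-\Pi)X-X^\T(I-\Pi),\qquad K=I-\Pi-A .
\end{equation*}
Here $\Pi$ is the orthogonal projector onto the range of $G$. The matrix $G^\T H=S^\T B$ is skew-symmetric. Hence so are $\Pi X=(G^+)^\T G^\T HG^+$ and $A$. It follows that
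\begin{equation*}
K+K^\T=2(I-\Pi),\qquad KG=-H .
\end{equation*}

Along $\dot{\bs s}=-K\Delta_\gamma\bs f$, the norm $V=\|\Delta_\gamma\bs s\|_1$ satisfies
\begin{equation*}
\dot V=-\|(I-\Pi)\Delta_\gamma\bs f\|^2\leq0 .
\end{equation*}
Thus $V$ is constant exactly when $\Delta_\gamma\bs f=G\bs z$ a.e.\ for some $\bs z$, and then $\dot{\bs s}=H\bs z$. Write $\bs s=(\bs x,\bs x')$. These conditions say that $\bs x$ solves~\eqref{constrained}, that $\bs x'$ is constant, and that $F\bs z\in\Sgn(\bs x')$. If $\bs x\equiv0$, then $\bs z=0$ because $B$ is injective, and so $\bs x'=0$. Conversely, every solution of~\eqref{constrained} gives a solution with constant $V$ on taking $\bs x'=0$. The equivalence now follows from Lemmas~\ref{le:basic}(iii) and~\ref{le:lossless}.

If $K\bs v=0$, then $\bs v=G\bs z$ with $H\bs z=0$, so $\bs v=0$. Hence $K+tI$ is invertible for all $t\geq0$, and $\det K>0$. Since $K$ is invertible and $K+K^\T$ is singular, $K$ is not a multiple of the identity.
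\end{proof}

\subsection{Universality of Positive Definite Gains}\label{sec:spd}

The matrix of Theorem~\ref{th:one} will appear as the dynamics on a partial sliding surface of the spacecraft. Let $\tilde K$ be partitioned into blocks $\tilde K_{ij}$, $i,j\in\{1,2\}$, with $\tilde K_{22}$ invertible, and put $D=-\tilde K_{22}^{-1}\tilde K_{21}$. We say that $\tilde K$ \emph{reduces to} $K=\tilde K_{11}+\tilde K_{12}D$ if there is an SPD matrix $P$ with
\begin{equation}
\|D\|_\infty+2\|P\tilde K_{22}-I\|_\infty<1 . \label{reduce}
\end{equation}
This condition is open in $\tilde K$. If $\tilde K$ is invertible, then $K^{-1}$ is the leading block of $\tilde K^{-1}$, because $K$ is a Schur complement.

\begin{lemma}\label{le:reduce}
If $\tilde K$ reduces to $K$, then $\tilde K$ is reaching if and only if $K$ is.
\end{lemma}

\begin{proof}
Let the state be $(\bs s,\bs w)$, with relay outputs $(\bs f,\bs f')$, and put $\bs v=\bs f'-D\bs f$. Then
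\begin{equation*}
\dot{\bs s}=-K\bs f-\tilde K_{12}\bs v,\qquad\dot{\bs w}=-\tilde K_{22}\bs v .
\end{equation*}
Since $\|\bs v\|_\infty\leq2$,
\begin{equation*}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\bs w^\T P\bs w\leq-\big(1-\|D\|_\infty-2\|P\tilde K_{22}-I\|_\infty\big)\|\bs w\|_1 .
\end{equation*}
So $\bs w$ vanishes from some time on. From then on, $\bs v=0$ a.e.\ and $\dot{\bs s}=-K\bs f$. Conversely, every solution for $K$ extends to a solution for $\tilde K$ with $\bs w=0$ and $\bs f'=D\bs f$.
\end{proof}

The failure of diagonal dominance enters through the following lemma.

\begin{lemma}\label{le:tangent}
Let $J\in\R^{3\times3}$ be rational, SPD and not diagonally dominant. After a permutation of the axes, write
\begin{equation*}
J=\begin{bmatrix}J_{11}&\bs j^\T\\\bs j&J_2\end{bmatrix},\qquad\Sigma=J_2-\bs j\bs j^\T/J_{11}.
\end{equation*}
The permutation can be chosen so that some rational $\bs p\in\R^2$ satisfies
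\begin{equation}
\|\bs p\|_\infty<1,\qquad J_{11}+\bs j^\T\bs p=0,\qquad\bs j^\T\Sigma\bs p<0 . \label{pcond}
\end{equation}
\end{lemma}

\begin{proof}
Consider the flow $\bs v(t)=e^{-Jt}\bs v(0)$. There is a sign vector $\bs f$ with $f_i=1$ and $(J\bs f)_i<0$ for some $i$. So the open set of initial values with $\sup_{t\geq0}\|\bs v(t)\|_\infty>\|\bs v(0)\|_\infty$ contains $\bs f$. The trajectories through the three lines $\R J^{-1}\bs e_l$ fill a set of measure zero. Choose $\bs v(0)$ in the open set and outside these trajectories.

Since $\bs v(t)\to0$, the norm $\|\bs v(t)\|_\infty$ attains its maximum over $t\geq0$ at some $t_*>0$. Each coordinate that attains this maximum has zero derivative at $t_*$. If there were two such coordinates, $J\bs v(t_*)$ would lie on a coordinate axis, which was excluded. After permuting and scaling, $\bs v_*=\bs v(t_*)=(1,\bs p)$ with $\|\bs p\|_\infty<1$. Also, $(J\bs v_*)_1=0$ and $(J^2\bs v_*)_1\leq0$.

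If $(J^2\bs v_*)_1=0$, then maximality forces $(J^3\bs v_*)_1=0$, and the Cayley--Hamilton theorem gives $\det J=0$. So $(J^2\bs v_*)_1<0$. Since $J\bs v_*=(0,\Sigma\bs p)$, this proves~\eqref{pcond}. Rational points are dense on the line $J_{11}+\bs j^\T\bs p=0$, and the other two conditions are open.
\end{proof}

\begin{lemma}\label{le:embed}
Let $J$ be as in Lemma~\ref{le:tangent}. Let $K$ be a rational $m\times m$ matrix with $\det K>0$ that is not a multiple of the identity. Let $N=2m$, and order the coordinates by axis, so that $\JJ=J\otimes I_N$. Then there is a rational SPD gain $\Gamma$ such that $\JJ^{-1}\Gamma$ reduces to a matrix $K'$ that reduces to $K$.
\end{lemma}

\begin{proof}
\emph{Step 1: the matrix $K'$.} By Lemma~\ref{le:sourour}, write $K=A_1A_2$ with rational factors whose $2m$ eigenvalues are distinct positive rationals. Put $L=A_1+A_2-I-K$ and
\begin{equation*}
K'=\begin{bmatrix}K+L&-2L\\-\frac12I&I\end{bmatrix}.
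\end{equation*}
This matrix reduces to $K$, with $D=\frac12I$ and $P=I$. Its characteristic polynomial is
\begin{equation*}
\det\big(x^2I-x(I+K+L)+K\big)=\det(xI-A_1)\det(xI-A_2).
\end{equation*}
Thus $K'=X\Theta X^{-1}$ with $X$ rational and $\Theta$ positive diagonal. The rational matrices $M=(XX^\T)^{-1}$ and $MK'=X^{-\T}\Theta X^{-1}$ are both SPD.

\emph{Step 2: the partial sliding surface.} Take $\bs p$ from~\eqref{pcond}, and note that $\bs j\neq0$. For a small rational $\varepsilon>0$, set
\begin{equation*}
Y=\bs j\otimes I_N,\qquad D=\bs p\otimes I_N+\varepsilon\frac{\bs j}{\|\bs j\|^2}\otimes M .
\end{equation*}
Then $\|D\|_\infty<1$ and
\begin{equation}
D^\T Y=\varepsilon M-J_{11}I . \label{DY}
\end{equation}
The last $2N$ rows of $\JJ^{-1}$ are $(\Sigma^{-1}\otimes I_N)[-Y/J_{11}\ \ I]$. Hence the last $2N$ rows of $\JJ^{-1}[-D\ \ I]^\T$ form the matrix
\begin{equation*}
\Lambda=(\Sigma^{-1}\otimes I_N)(I+YD^\T/J_{11}).
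\end{equation*}
Diagonalizing $M$, whose eigenvalues $m_i$ are positive, splits $\Lambda$ into the $2\times2$ blocks
\begin{equation*}
\Lambda_i=\Sigma^{-1}\Big(I_2+\frac{1}{J_{11}}\bs j\big(\bs p+\varepsilon m_i\bs j/\|\bs j\|^2\big)^\T\Big).
\end{equation*}
By~\eqref{pcond} and $\Sigma^{-1}=((\tr\Sigma)I_2-\Sigma)/\det\Sigma$,
\begin{equation*}
\det\Lambda_i=\frac{\varepsilon m_i}{J_{11}\det\Sigma}>0,\qquad\lim_{\varepsilon\to0}\tr\Lambda_i=-\frac{\bs j^\T\Sigma\bs p}{J_{11}\det\Sigma}>0 .
\end{equation*}
Fix $\varepsilon$ so small that each block has two distinct positive eigenvalues. Then $\Lambda$ has a real eigenvector matrix $X_1$, and for $Q=X_1X_1^\T$ both $Q$ and $\Lambda Q$ are SPD. The equations $Q=Q^\T$ and $\Lambda Q=Q\Lambda^\T$ are linear with rational coefficients. So a rational $Q$ with the same two properties exists.

\emph{Step 3: the gain.} For a rational $\kappa>0$, define
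\begin{equation*}
\Gamma=\begin{bmatrix}I&-D^\T\\0&I\end{bmatrix}
\begin{bmatrix}\varepsilon MK'&(YK')^\T\\YK'&\kappa Q\end{bmatrix}
\begin{bmatrix}I&0\\-D&I\end{bmatrix}.
\end{equation*}
It is SPD for large $\kappa$. By~\eqref{DY},
\begin{equation*}
\Gamma\begin{bmatrix}I\\D\end{bmatrix}=\begin{bmatrix}(\varepsilon M-D^\T Y)K'\\YK'\end{bmatrix}=\JJ\begin{bmatrix}K'\\0\end{bmatrix}.
\end{equation*}
So $\tilde K=\JJ^{-1}\Gamma$ satisfies $\tilde K_{11}+\tilde K_{12}D=K'$ and $\tilde K_{21}+\tilde K_{22}D=0$. Moreover, $\tilde K_{22}-\kappa\Lambda Q$ does not depend on $\kappa$. With $P=(\kappa\Lambda Q)^{-1}$, we get $P\tilde K_{22}\to I$ as $\kappa\to\infty$. Thus~\eqref{reduce} holds for large $\kappa$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
There is an integer $N_0$ with the following property. Let $J\in\R^{3\times3}$ be rational, SPD and not diagonally dominant, and let $N\geq N_0$. For a set $U\subset[0,1]$, the following are equivalent:

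(i) $U$ is effectively open.

(ii) $U=\mathcal R(\Gamma_0,\Gamma_1)$ for some rational SPD gains $\Gamma_0,\Gamma_1\in\R^{3N\times3N}$.

In (ii), $\Gamma_1-\Gamma_0$ can be chosen positive semidefinite of rank one.
\end{theorem}

\begin{proof}
Lemma~\ref{le:open} shows that (ii) implies (i). For the converse, a rank-one change of the gain will imitate the amplitude $\gamma$. It does so only near $\gamma=1$, and through a fractional linear map that is not known in advance. We therefore prepare one set that anticipates all such maps.

\emph{Step 1: a universal set.} For rational $\chi>0$ and $0\leq\eta\leq1/4$, define $\Phi_\chi(\eta)$ by
\begin{equation*}
\frac1{\Phi_\chi(\eta)}=1-\frac{\eta}{1+\chi\eta}.
\end{equation*}
This function is increasing, and $1\leq\Phi_\chi(\eta)\leq1/(1-\eta)$. By enumerating all programs, form a computable list $(U_l,\chi_l)$, $l\geq3$, in which every pair of an effectively open subset of $[0,1]$ and a positive rational occurs infinitely often. Recursively choose rationals $\eta_l\in(0,2^{-l}]$ so that each interval $I_l=\Phi_{\chi_l}([\eta_l,2\eta_l])$ lies strictly to the left of the preceding one. These intervals lie in $(1,2)$ and tend to $1$. Let
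\begin{equation*}
U_*=\Big((1,2]\setminus\bigcup_lI_l\Big)\cup\bigcup_l\big\{\Phi_{\chi_l}((1+\alpha)\eta_l):\alpha\in U_l\big\}.
\end{equation*}
This set is effectively open in $[1,2]$. Indeed, one lists the gaps left by the $I_l$ and the images of the intervals listed for each $U_l$, restricted to $[0,1]$. An image that contains an endpoint of $I_l$ is merged with the adjacent gap.

Apply Theorem~\ref{th:one} to $U_*$. Let $K$ be the resulting matrix, let $m$ be its size, and put $N_0=2m$. These objects depend on neither $J$ nor $U$. It suffices to treat $N=N_0$, since further spacecraft can be left uncoupled with the reaching gain $I_3$.

\emph{Step 2: a rank-one change of the gain.} Take $\Gamma$ from Lemma~\ref{le:embed}. Since $\bs j\neq0$, there is a rational $\bs v\in\R^{3N}$ such that the first $m$ entries of $\bs v$ form $\bs e_1$ and the first $m$ entries of $\JJ\bs v$ form $K^{-\T}\bs e_1$. Put
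\begin{equation*}
\chi=\bs v^\T\Gamma\bs v,\qquad\Gamma(\eta)=\Gamma+\eta\,\Gamma\bs v\bs v^\T\Gamma,\qquad\eta\geq0 .
\end{equation*}
Then $\Gamma(\eta)$ is SPD, and
\begin{equation}
\Gamma(\eta)^{-1}\JJ=\Gamma^{-1}\JJ-\frac{\eta}{1+\chi\eta}\,\bs v(\JJ\bs v)^\T . \label{sm}
\end{equation}
Because~\eqref{reduce} is an open condition, both reductions in Lemma~\ref{le:embed} persist for $0\leq\eta\leq\eta_*$, with some $\eta_*\in(0,1/4]$. The inverse of the twice reduced matrix is the leading $m\times m$ block of~\eqref{sm}, which is
\begin{equation*}
K^{-1}-\frac{\eta}{1+\chi\eta}\,\bs e_1\bs e_1^\T K^{-1}=(K\Delta_\gamma)^{-1},\qquad\gamma=\Phi_\chi(\eta).
\end{equation*}
By Lemma~\ref{le:reduce}, for $0\leq\eta\leq\eta_*$ the gain $\Gamma(\eta)$ is reaching if and only if $\Phi_\chi(\eta)\in U_*$.

\emph{Step 3: choice of the segment.} Given an effectively open $U$, choose $l$ with $(U_l,\chi_l)=(U,\chi)$ and $2\eta_l\leq\eta_*$. Put $\Gamma_0=\Gamma(\eta_l)$ and $\Gamma_1=\Gamma(2\eta_l)$. Then $(1-\alpha)\Gamma_0+\alpha\Gamma_1=\Gamma((1+\alpha)\eta_l)$ is reaching exactly when $\alpha\in U$.
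\end{proof}

\begin{corollary}\label{co}
Let $J$ and $N$ be as in Theorem~\ref{th:main}. Each of the following occurs on some segment of SPD gains with rational endpoints.

(i) Reaching fails exactly on the middle-thirds Cantor set. Consequently, the reaching gains cannot be characterized by finitely many polynomial inequalities or LMIs, even with auxiliary variables.

(ii) For a prescribed $\varepsilon>0$, reaching holds at every computable $\alpha$, in particular at every rational $\alpha$, but fails on a set of measure greater than $1-\varepsilon$.

(iii) Reaching holds exactly for $\alpha<\alpha_*$, where the gain margin $\alpha_*$ is not a computable number.

(iv) No algorithm decides for which rational $\alpha$ reaching holds.
\end{corollary}

\begin{proof}
We apply Theorem~\ref{th:main} to standard examples of effectively open sets~\cite{weihrauch}. For (i), list the removed middle thirds. Any criterion of the stated kind defines a semialgebraic set~\cite{tarski}, whose intersection with a line has finitely many components. For (ii), assume that $\varepsilon$ is rational. Ask the $e$th program, $e\geq1$, for a rational approximation with error at most $\varepsilon2^{-e-3}$. If it answers, list the open interval of radius $\varepsilon2^{-e-2}$ about the answer. The union contains all computable numbers and has measure at most $\varepsilon/2$. For the last two claims, let $\mathcal H\subset\{1,2,\dots\}$ be the halting set. Take $U=[0,\sum_{e\in\mathcal H}4^{-e})$ for (iii), and $U=\bigcup_{e\in\mathcal H}(\frac342^{-e},\frac542^{-e})$ for (iv).
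\end{proof}

\begin{remark}
The failing solutions constructed for Theorem~\ref{th:main} need not be unique, but they also occur for a smoothed law under small errors. In~\cite{dong}, the sign is replaced by a Lipschitz function $l$ that increases from $-1$ to $1$ on $[-\varepsilon,\varepsilon]$ and equals the sign elsewhere. Given a solution $(\bs s,\bs f)$ of~\eqref{relay}, choose $n_i(t)\in[-\varepsilon,\varepsilon]$ with $l(n_i)=f_i$. Then $l(s_i+n_i)=f_i$. So $\bs s$ is the unique solution of the smoothed system when the argument of $l$ carries the error $\bs n$, which is no larger than the boundary layer.
\end{remark}

\begin{remark}
The constant $N_0$ is very large and has not been estimated, and the gains in Theorem~\ref{th:main} may be dense and badly conditioned. The measure in Corollary~\ref{co}(ii) is length along a segment, not volume in the space of all gains. Theorems~\ref{th:unwind} and~\ref{th:dom} hold for every $N$ and do not need rational data.
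\end{remark}

\section{Example}\label{sec:example}

Two spacecraft illustrate the two sides of the dichotomy. All statements are exact, and no simulation is involved.

\subsection{Settings}

Scenario A uses the inertia matrix from~\cite{dong}. Scenario B uses an elongated body with the principal moments $1,11,11$, whose symmetry axis is not one of the control axes. In $\mathrm{kg\cdot m^2}$,
\begin{equation*}
J_{\mathrm A}=\begin{bmatrix}20&0&0.9\\0&17&0\\0.9&0&15\end{bmatrix},\qquad
J_{\mathrm B}=\begin{bmatrix}2&3&0\\3&10&0\\0&0&11\end{bmatrix}.
\end{equation*}

\subsection{Results}

\subsubsection{Results for Scenario A}
The matrix $J_{\mathrm A}$ is diagonally dominant. By Theorem~\ref{th:dom}, any number of these spacecraft can be coupled through any SPD gain, and the bound of Theorem~\ref{th:unwind}(i) holds.

\subsubsection{Results for Scenario B}
The first row of $J_{\mathrm B}$ is not dominant. For $\bs s=[1\ 10\ 1]^\T$, the left side of~\eqref{false} equals $-2/11$, so that inequality fails. Scalar gains are still reaching by Theorem~\ref{th:dom}(i). Now take $N=1$ and the SPD gain
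\begin{equation*}
\Gamma=\begin{bmatrix}12&15&0\\15&19&0\\0&0&11\end{bmatrix},\qquad
J_{\mathrm B}^{-1}\Gamma=\frac1{11}\begin{bmatrix}75&93&0\\-6&-7&0\\0&0&11\end{bmatrix}.
\end{equation*}
All eigenvalues of $J_{\mathrm B}^{-1}\Gamma$ are real and positive. Nevertheless, from rest at any attitude with $q_0>0$ and $q_{\mathrm v1}>0>q_{\mathrm v2}$, however close to the target,
\begin{equation*}
s_1(t)=s_1(0)+\tfrac{18}{11}t,\qquad s_2(t)=s_2(0)-\tfrac1{11}t .
\end{equation*}
The spacecraft spins up without bound. For $N\geq N_0$ copies of it, all the phenomena of Corollary~\ref{co} occur. If the signs are instead taken along its principal axes, the inertia matrix is diagonal and every SPD gain is reaching.

\section{Conclusion}\label{sec:end}

For the componentwise sliding mode attitude law with an SPD gain, reaching the switching surface is equivalent to freedom from unwinding, up to an excess of order $\lambda^2$. All such gains are reaching exactly when the inertia matrix is diagonally dominant in the axes along which the signs are taken. For every other rational inertia matrix and sufficiently many coupled spacecraft, effective openness is the only restriction on the set of reaching gains along a rational segment. The least number of spacecraft for which this happens remains open, as does the question of whether it happens with nearest-neighbor coupling.

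\end{document}
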